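# Existence of Mixed Equilibria in Multidefender Security Games Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Stackelberg security games became a practical planning tool largely because their equilibria can be computed. Many systems, however, are guarded by several self-interested defenders whose assets are linked by cascading failures. Lou, Smith, and Vorobeychik (2015) modeled such systems with an attacker who observes all coverage probabilities and chooses uniformly among his best targets. They characterized equilibrium existence for identical independent targets, and turned to heuristics for interdependent ones. We show that when defenders may use mixed strategies, that is, lotteries over coverage vectors, existence of a Nash equilibrium in the interdependent model is undecidable. This holds on one fixed directed network, with a fixed number of defenders, two security configurations per target, and an attacker who maximizes expected damage. In that construction some targets can be covered at no cost. Whether ε-equilibria exist for every ε > 0 is also undecidable, even when all costs are positive. When zero costs are allowed, no algorithm approximates the price of stability within any constant factor. On the positive side, the least attainable regret can be computed to any additive precision, so deciding whether it is zero is exactly as hard as deciding non-halting.

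## 1. Introduction

Game-theoretic security planning rests on an algorithmic fact: a single defender's optimal randomized commitment can be found by linear programming (Conitzer & Sandholm, 2006). Power grids and computer networks, however, have no single defender. Each operator protects her own part, a failure in one part can spread to others, and an operator who hardens her assets may simply send the attacker next door.

Lou, Smith, and Vorobeychik (2015) introduced a model of this situation. They observed that breaking ties "in the defender's favor" is ill defined when there are several defenders, and proposed that the attacker break ties uniformly. For identical independent targets they showed that an equilibrium in coverage vectors exists exactly when one inequality holds. In their multi-target model it is $v\ge kc$, for $k$ targets per defender, each of value $v$ and cost $c$. For interdependent targets they searched heuristically for a profile of least regret.

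When an equilibrium fails to exist, the standard remedy is to allow mixed strategies. Here that means lotteries over coverage vectors. One would like to know whether this restores existence and, if not, which networks have an equilibrium and how good it is. We show that no algorithm answers these questions in general. All of our results concern mixed strategies and uniform tie-breaking.

1. **Existence is undecidable** (Theorem 1). We construct one directed network and vary only the contagion probabilities out of one node. The game has an exact equilibrium if a certain program runs forever. If the program halts, it has no ε-equilibrium for small ε. Some coverage costs in this construction are zero.
2. **Approximate existence is undecidable with positive costs** (Theorem 2). Whether ε-equilibria exist for every ε > 0 remains undecidable when every coverage cost is positive.
3. **The cost of decentralization cannot be approximated** (Theorem 3). When zero costs are allowed, no algorithm approximates the price of stability within any constant factor, even on games known to have an equilibrium.
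4. **Regret can be approximated** (Theorem 4). The least attainable regret is computable to any additive precision. Deciding whether it is zero is therefore $\Pi^0_1$-complete.

These are one-shot games with finitely many targets, so the computation must take place inside the equilibrium itself. As the attacker's payoff decreases toward the bottom of its equilibrium distribution, the defenders take turns being the weakest link. Their incentives force these turns to follow the steps of a counter machine, with geometrically decreasing probabilities. The order is consistent only if the machine never stops.

Section 2 reviews related work, and Section 3 defines the models. Section 4 derives necessary conditions for approximate equilibrium. Section 5 gives the construction and proves the four theorems. Two technical proofs are in the appendix.

## 2. Related Work

Our point of departure is the interdependent model of Lou et al. (2015), which takes its contagion process from Letchford and Vorobeychik (2012). Bachrach, Draief, and Goyal (2013) and Acemoglu, Malekian, and Ozdaglar (2016) also study defenders whose investments are observed by an attacker. Their focus is over-investment rather than computation.

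Later work on multiple defenders has mostly used resource constraints in place of costs, with other conventions for ties. Gan, Elkind, and Wooldridge (2018) show that deciding existence of an exact equilibrium in their model is NP-hard, while ε-equilibria exist under mild assumptions. Mutzari, Aumann, and Kraus (2022) develop robust solutions. Song, Ling, and Fang (2023) show that schedules can destroy existence and identify tractable cases. In these works each defender commits to one coverage vector. We know of no earlier undecidability result for a one-shot security game.

Discontinuous games need not have mixed ε-equilibria (Sion & Wolfe, 1957), and neither do three-player games of timing (Laraki, Solan, & Vieille, 2005). Simon and Zame (1990) restore existence by making the tie-breaking rule part of the solution, whereas here the rule is fixed. Ummels and Wojtczak (2011) prove undecidability for equilibria with payoff constraints in stochastic games of infinite duration. Our games have one round, and our existence question has no payoff constraint.

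The closest work in technique is by Gamarnik and Katz (2015). They simulate a counter machine in a Skorokhod problem, a linear system with complementarity constraints, started from a given state. Our equilibrium conditions form a system of this kind. A game supplies no initial state, however, and we must also control ties and exclude every unintended equilibrium.

Three further ingredients have precedents. Our limit paths adapt the absorption paths of Ashkenazi-Golan, Krasikov, Rainer, and Solan (2020). Our machine is essentially a continuous Petri net with zero tests (see Blondin & Haase, 2017). Our switch builds on the cyclic preferences of Flesch, Thuijsman, and Vrieze (1997).

## 3. Multidefender Models

### 3.1 The Cascade Model

We use a special case of the interdependent model of Lou et al. (2015). Targets are the nodes of a directed graph. Each has an owner, a value to that owner, and a cost of coverage. A target is either a *gateway* or an *internal node*. An attack on a gateway succeeds exactly when it is uncovered, and an internal node can be reached only by contagion. After a successful attack, failure spreads along each edge independently with a given probability.

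Each defender commits to a coverage probability for each of her targets. Her loss is her expected coverage cost plus the expected value of her failed nodes. The attacker observes all coverage probabilities and chooses uniformly among the targets that maximize expected total damage. All data are rational.

### 3.2 Solution Concepts

A *mixed strategy* is a Borel probability distribution over a defender's coverage vectors. Defenders draw independently, and the attacker observes the vectors drawn. A lottery is therefore not equivalent to its mean.

A defender's *regret* is her expected loss minus the infimum of the losses she can obtain by deviating. A profile is an *ε-equilibrium* if all regrets are at most ε, and an *equilibrium* if all are zero. We write $\varepsilon^*(\Gamma)$ for the infimum of the ε for which a game $\Gamma$ has an ε-equilibrium.

*Social cost* is the sum of the defenders' losses. The *price of stability* is the infimum of social cost over equilibria, divided by the optimal social cost.

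Lotteries are essential to our results. Without them, existence of an equilibrium is a first-order statement about the reals, and is decidable (Tarski, 1951).

### 3.3 The Level Model

It is convenient to describe a gateway's protection by the damage the attacker expects there. A *level game* has caps $V_i>0$, cost slopes $\gamma_i\ge0$, and a matrix $r$ with $r_{ii}=0$ and $-2\le r_{ij}\le1$. Defender $i$ chooses a *level* $t_i\in[0,V_i]$. Let $M=\max_i t_i$, and let $J$ be uniform among the maximizers. The loss of $i$ is

$$\ell_i=M(1-r_{iJ})-\gamma_i t_i .$$

Thus $r_{ij}>0$ means that $i$ prefers an attack on $j$ to an equally damaging attack on herself.

**Lemma 1.** *Consider a rational level game with at most $n$ defenders, and a rational $\sigma\in(0,\frac1{3n}]$. There is a cascade game with one additional defender whose ε-equilibria project onto the $(\varepsilon/\sigma)$-equilibria of the level game, for every $\varepsilon\ge0$. Its coverage costs are all positive if all $\gamma_i$ are.*

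*Proof.* Let $H=\max_iV_i$. Defender $i$ owns a gateway of value $0$ and coverage cost $\sigma\gamma_iV_i$. She also owns an internal node of value $H$ and coverage cost $1$. An additional defender $0$ owns only such an internal node.

The gateway of $j$ has an edge to the internal node of each $i\neq0$, with probability $\sigma V_j(1-r_{ij})/H$. It has an edge to the internal node of $0$ with probability $V_j\big(1-\sigma\sum_i(1-r_{ij})\big)/H$. All these numbers lie in $[0,1]$.

If $j$ covers her gateway with probability $q_j$, attacking it causes expected damage $t_j=(1-q_j)V_j$. Covering an internal node adds cost and changes nothing else. Without such coverage, defender $i$ loses $\sigma(\ell_i+\gamma_iV_i)$. ∎

In this cascade game, social cost is $\mathbb E[M+\sigma\sum_i\gamma_i(V_i-t_i)]$ when no internal node is covered. From now on we work with level games.

## 4. Equilibrium Analysis of Level Games

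### 4.1 Slack

Fix a mixed profile. Let $F_i(t)=\Pr(t_i\le t)$ and $G(t)=\Pr(M\le t)$, and let $L_i(t)$ be the expected loss of $i$ at the pure level $t$. Define

$$\nu_j(t-)=\mathbb E[M\mathbf 1\{J=j,\,M<t\}],\qquad \nu_j(t+)=\mathbb E[M\mathbf 1\{J=j,\,M\le t\}],$$

$$\Phi(t)=\mathbb E(t-M)^+,\qquad \Phi_i(t)=\mathbb E(t-t_i)^+ .$$

Note that $\Phi\le\Phi_i$. The *slack* of defender $i$ is

$$S_i=\sum_j r_{ij}\nu_j+\Phi-\gamma_i\Phi_i. \tag{1}$$

Suppose $i$ raises her level to just below $t$ whenever $t_i<t$. She saves $\gamma_i\Phi_i(t)$ in cost. The attack changes only if $M<t$, and then she suffers $t$ in place of $M(1-r_{iJ})$. The same reasoning applies just above $t$. Hence

$$\begin{aligned}S_i(t-)&=\mathbb E[(L_i(t-)-L_i(t_i))\mathbf 1\{t_i<t\}],\\ S_i(t+)&=\mathbb E[(L_i(t+)-L_i(t_i))\mathbf 1\{t_i\le t\}].\end{aligned} \tag{2}$$

In particular, if her regret is at most ε, then

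$$S_i(t-)\ge-\varepsilon\ \text{ for } t\le V_i,\qquad S_i(t+)\ge-\varepsilon\ \text{ for } t<V_i. \tag{3}$$

### 4.2 Ties

Consider a sequence of level games on a fixed set of at most $n$ defenders, with bounded caps and one profile for each game. Call $i$ *asymptotically optimal* if her row of $r$ is fixed and her regret tends to $0$.

At a level $t$ with $G(t)>0$, put $p_k=\Pr(t_k=t\mid t_k\le t)$. A *limit tie* is a choice of levels $t$, along a subsequence, such that $tG(t)$ stays bounded away from $0$ and every $p_k$ converges. We also write $p_k$ for the limit, and say that $k$ is *present* if $p_k>0$.

**Lemma 2.** *In a limit tie there are weights $\alpha_{ik},\beta_{ik}\in[p_k/n^2,\,p_k]$, for $k\ne i$, such that every asymptotically optimal $i$ satisfies the following.*

- *(a) If $p_i>0$, then $\sum_k r_{ik}\alpha_{ik}\le0$.*
- *(b) If $p_i>0$ and the levels satisfy $t<V_i$, then $\sum_k r_{ik}\beta_{ik}\ge0$.*
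- *(c) If $p_i<1$, $t\le V_i$ and $\Pr(M<t)\to0$, then $\sum_k r_{ik}\alpha_{ik}\ge0$.*

These conditions say that $i$ does not gain by leaving the tie downward, by leaving it upward, or by joining it.

### 4.3 Limit Paths

A *horizon* is a cut $T-$ or $T+$, where $T$ may vary along the sequence. For each profile, trace the curve $t\mapsto(t,\nu(t))$ up to the horizon, filling its jumps with straight segments. Parametrize it by $s=t+\sum_j\nu_j$, and keep it constant after its end.

The functions $\nu_j,\Phi,\Phi_i$ of $s$ are nondecreasing and 1-Lipschitz, and they vanish at $0$. By the Arzelà–Ascoli theorem they converge uniformly along a subsequence. We call the limit a *limit path*, and define $S_i$ on it by (1) when $\gamma_i$ is fixed. Defender $j$ is *active* at $s$ if $s$ lies in the support of $d\nu_j$.

**Lemma 3.** *Let $i$ be asymptotically optimal, with $\gamma_i$ fixed. On a limit path:*

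- *(i) If the horizon is $T-$ with $T\le V_i$, or $T+$ with $T<V_i$, then $S_i\ge0$.*
- *(ii) Suppose that $S_i\ge0$, and that $p_ip_kr_{ik}=0$ for all $k$ in every limit tie within the horizon. Then $S_i=0$ wherever $i$ is active.*

We will twice use a simple consequence. Suppose the conclusions of (i) and (ii) hold for $i$ and $i'$. Then

$$S_i-S_{i'}=\kappa(\nu_i-\nu_{i'})\ \text{ with }\kappa>0\quad\Longrightarrow\quad \nu_i=\nu_{i'}. \tag{4}$$

Indeed, wherever $\nu_i>\nu_{i'}$ we have $S_i>0$, so $\nu_i$ is locally constant there. The difference therefore cannot rise above $0$. By symmetry it cannot fall below $0$.

## 5. Analysis of Interdependent Multidefender Games

The construction has two parts. The *machine* is a set of defenders one of whom, called st, can carry a non-negligible share of the damage only if a program runs forever. The *switch* is a set of five defenders who can all be near best response only if st carries such a share.

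### 5.1 The Machine

A two-counter program has three kinds of instruction: increment a counter; branch on whether a counter is zero, decrementing it if not; and halt. There is a fixed such program $\mathcal U$ for which the set of $x\in\mathbb N$ such that $\mathcal U$ halts from counters $(x,0)$ is $\Sigma^0_1$-complete (Minsky, 1967).

**The control graph.** Take the control graph of $\mathcal U$. Replace each edge by a path of three edges, the first carrying the operation and the others doing nothing. Precede each instruction by a new vertex that receives its incoming edges and has one idle edge to it. Finally, add a *start* edge $o\to o'$ and a *load* edge from $o'$ to the vertex preceding the first instruction. The graph has the following properties.

- There are no loops, and two vertices are joined by at most one edge, counting both directions.
- A vertex with more than one outgoing edge has exactly one incoming edge, and none of these edges is the start edge.
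- The only edge at $o$ is the start edge, and halting vertices have no outgoing edge.

**Rules.** We encode counters $(x_1,x_2)$ by the positive multiples of $e_0+2^{-x_1}e_1+2^{-x_2}e_2\in\mathbb R^3$. Each edge carries the *rules* $u\to v$ in the table below. Here $m$ is the counter concerned and $\bar m$ is the other one.

| Edge | Rules |
|---|---|
| start | $e_0\to e_0$ |
| load | $e_0\to e_0+2^{-x}e_1+e_2$ |
| idle | $e_0\to e_0,\quad e_1\to e_1,\quad e_2\to e_2$ |
| increment | $e_0\to e_0,\quad 2e_m\to e_m,\quad e_{\bar m}\to e_{\bar m}$ |
| zero branch | $e_0+e_m\to e_0+e_m,\quad e_{\bar m}\to e_{\bar m}$ |
| decrement branch | $e_0\to e_0,\quad 2e_0+e_m\to2e_0+2e_m,\quad e_{\bar m}\to e_{\bar m}$ |

Consider an encoding at a vertex other than $o,o'$. It is a nonnegative combination $\sum\lambda_ju_j$ of the inputs of an outgoing edge exactly when the program takes that edge. In that case $\sum\lambda_jv_j$ encodes the new counters.

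Let $Q$ be three times the number of vertices, let $n=Q+7+(\text{number of rules})$, and let $\eta=1/(4n^3)$. Write $\langle y\rangle$ for the sum of the coordinates of $y$. Divide both sides of each rule by $\langle u\rangle$, and then multiply its output by $\eta$. The property above is preserved, and now

$$\langle u_j\rangle=1,\qquad 0<\langle v_j\rangle\le3\eta .$$

**Defenders.** The machine has one defender for each rule, one *guard* for each vertex $a$ and coordinate $m\in\{0,1,2\}$, and two *clocks* $c,c'$. The defender of the start rule is st. Her cap is $1$, and all other machine caps are $1+w$, for a constant $w>0$ chosen in Section 5.2. All their cost slopes are $0$.

By (1), we can specify $r$ by writing down the slacks. Put

$$y_a=\sum_{j\text{ leaves }a}u_j\nu_j-\sum_{j\text{ enters }a}v_j\nu_j,\qquad D=\Phi-\nu_c-\nu_{c'} .$$

For the clocks, the guards, and a rule $j$ on an edge $a\to b$, set

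$$S_c=\Phi-2\nu_{c'},\qquad S_{c'}=\Phi-2\nu_c,\qquad S_{a,m}=y_{a,m}+D,$$

$$S_j=D+\frac1Q\sum_{d\notin\{a,b\}}\langle y_d\rangle . \tag{5}$$

Thus, for a rule $k$ on an edge $a'\to b'$,

$$Q\,r_{jk}=\mathbf 1\{a'\notin\{a,b\}\}-\langle v_k\rangle\,\mathbf 1\{b'\notin\{a,b\}\}. \tag{6}$$

All entries of $r$ are admissible, and the diagonal is zero. Machine defenders have $r_{ij}=0$ for every $j$ outside the machine. Only the column of the load rule depends on $x$.

Read in the direction of decreasing level, rule $j$ consumes $u_j$ at the tail of its edge and produces $v_j$ at the head. The guards keep all contents nonnegative. A rule can be active only when all vertices off its edge are empty.

**Lemma 4.** *Fix a level game with at most $n$ defenders that contains the machine. If $\mathcal U$ halts on $x$, then $\nu_{\rm st}(1+)\to0$ along every sequence of profiles whose regrets tend to $0$.*

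*Proof.* It suffices to show that $\nu_{\rm st}\equiv0$ on every limit path with horizon $1+$. All limit ties below are at levels at most $1$. So Lemma 2(b) and Lemma 3(i) apply to every machine defender except st.

*Step 1: no clock is present in a limit tie.* By Lemma 2(b), the two clocks are not both present. Lemma 3 and (4) then give $\nu_c=\nu_{c'}$ on the limit path. If just one clock were present, $\nu_c-\nu_{c'}$ would have jumps bounded away from $0$ along a subsequence. This contradicts uniform convergence.

*Step 2: the rules present in a limit tie lie on one edge.* Let $j$ be a present rule with the largest $p_j$, and let its edge be $a\to b$. If the edge of a rule $k$ does not touch $a$, then (6) gives

$$\sum_l r_{kl}\alpha_{kl}\ge\frac{p_j}{Q}\Big(\frac1{n^2}-3\eta n\Big)>0 .$$

So $k$ is absent by Lemma 2(a).

Suppose $a$ has one outgoing edge. Then $r_{jk}=0$ for rules $k$ on that edge, and $r_{jk}>0$ for rules entering $a$. Lemma 2(a), applied to $j$, excludes the latter.

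Otherwise $a$ has exactly one incoming edge, and the start edge does not touch $a$. A rule $k$ on the incoming edge has $r_{kl}\le0$ for all present $l$, and $r_{kj}<0$. It is absent by Lemma 2(b). Then Lemma 2(b), applied to $j$, excludes rules on any other outgoing edge.

*Step 3: active rules see empty surroundings.* Lemma 3(i) gives $S_{d,m}\ge0$ and $D=(S_c+S_{c'})/2\ge0$. For a rule $j$ on $a\to b$, we can rewrite (5) as

$$S_j=\frac1Q\sum_{d\notin\{a,b\}}\sum_m S_{d,m}+\frac6QD\ \ge\ 0 .$$

By Steps 1 and 2, Lemma 3(ii) applies to $j$. Wherever $j$ is active, every term above therefore vanishes. We conclude:

$(\ast)$ *Wherever a rule is active, $y\ge0$, and $y_d=0$ for every vertex $d$ off its edge.*

The function $y$ is continuous, starts at $0$, and is constant where no rule is active. So $y\ge0$ everywhere.

*Step 4: the path follows the program.* Suppose $y(s)$ is nonzero and concentrated at a vertex $a$. Let $s'<s$ be the last earlier point with $y_a(s')=0$. By $(\ast)$, only edges touching $a$ are active on $(s',s]$. For $d\neq a$, the vector $y_d$ therefore changes there only through the unique edge, if any, joining $d$ to $a$.

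An edge $d\to a$ carries no mass on this interval, since otherwise $y_d(s')$ would have a negative coordinate.

Suppose two edges $a\to b_1$ and $a\to b_2$ both carry mass. Label them so that the last active point of the second is no earlier than that of the first. The measures $d\nu_j$ have no atoms, so the first edge is also active strictly before that point. There $y_{b_2}\ne0$, contradicting $(\ast)$.

Hence exactly one edge $a\to b$ carries mass. With $\lambda_j=\nu_j(s)-\nu_j(s')$ for its rules, we have $y_a(s)=\sum\lambda_ju_j$. Moreover, $y(s')$ is concentrated at $b$, where it equals $\sum\lambda_jv_j\neq0$.

Now suppose $\nu_{\rm st}\not\equiv0$. Let $s_0$ be the first point at which st is active, and let $s_1>s_0$ be another such point. On $(s_0,s_1]$ we have $y_o\neq0$, so no other rule is active. By $(\ast)$, $y(s_0)$ is concentrated at $o'$, and

$$y_{o'}(s_0)=y_{o'}(s_1)+v_{\rm st}\,\nu_{\rm st}(s_1)\neq0 .$$

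Apply the preceding argument repeatedly, starting from $s_0$. The first application loads $(x,0)$, and the later ones follow the run of $\mathcal U$. Each application uses an outgoing edge, so no halting vertex is ever reached. This contradicts the assumption that $\mathcal U$ halts on $x$. ∎

### 5.2 The Switch

The switch consists of defenders $Z,A,A',B,C$.

Defender $Z$ has cap $V_Z=1+2w$ and slope $\gamma_Z=1+\frac1{10w}$. Her row has $r_{Z,\rm st}=1$, has $r_{Zj}=\frac1{20}$ for every other $j$ outside the switch, and has $r_{Zk}=-1$ for $k\in\{A,A',B,C\}$.

The other four have cap $1+3w$, slope $0$, and slacks

$$\begin{aligned}
S_A&=\nu_B-\eta(\nu_C+\nu_{A'})-2\nu_Z+\Phi, & S_B&=\nu_C-\eta(\nu_A+\nu_{A'})+\Phi,\\
S_{A'}&=\nu_B-\eta(\nu_C+\nu_{A})-2\nu_Z+\Phi, & S_C&=\nu_A+\nu_{A'}-\eta\,\nu_B+\Phi .
\end{aligned}$$

They form three *groups* in a cycle. The group $\{A,A'\}$ *likes* $B$, who likes $C$, who likes $\{A,A'\}$. Each of the four has entry $1$ for those she likes and $-\eta$ for the others among the four.

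Unless st is attacked often, $Z$ prefers to leave her gateway uncovered. The four then want to draw the attack away from $Z$, but have no stable way to share it.

**Lemma 5.** *There is a rational $w\in(0,\frac1{100}]$, depending only on $n$, with the following property. Consider any level game with at most $n$ defenders that contains the switch, in which st has cap $1$ and all other caps outside the switch are at most $1+w$. If the five switch defenders have regret at most $w$, then $\nu_{\rm st}(1+)\ge w$.*

*Proof.* Otherwise there is a sequence of counterexamples with $w\to0$. We may assume that they share a set of defenders. The five switch defenders are then asymptotically optimal. Write $\nu_4=\nu_A+\nu_{A'}+\nu_B+\nu_C$.

*Step 1: $\Pr(M<V_Z)\to0$.* Attacks outside the switch cause total damage at most $(1+w)G(1+w)$. Also $\Phi(V_Z)\le\Phi_Z(V_Z)$ and $wG(1+w)\le\Phi_Z(V_Z)$. Applying (3) to $Z$ at $V_Z-$ gives

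$$\nu_4(V_Z-)+\frac{\Phi_Z(V_Z)}{10w}\le 2w+\frac{1+w}{20w}\,\Phi_Z(V_Z).$$

Hence $\nu_4(V_Z-)$, $G(1+w)$ and $\Phi(V_Z)$ all tend to $0$. Applying (3) to $A$ now gives $\nu_Z(V_Z-)\to0$. The claim follows.

*Step 2: $G(V_Z)\to0$.* Otherwise there is a limit tie at $V_Z$, and only switch defenders can be present in it. Since $\prod_k(1-p_k)=\Pr(M<V_Z)/G(V_Z)\to0$, some $p_k$ equals $1$.

If $p_Z<1$, Lemma 2(c) fails for $Z$. So $p_Z=1$. In the limit, the jump of $\nu_Z$ at $V_Z$ is then positive and at least as large as that of $\nu_B$. Thus $S_A(V_Z+)$ is eventually below a negative constant, contradicting (3).

From now on, only $A,A',B,C$ can be present in a limit tie. Let $j$ have the largest $p_j$. Let $X$ be her group, $X^-$ the group that likes $X$, and $X^+$ the group that $X$ likes. Since $1/n^2>n\eta$, Lemma 2(a) shows that

$$\text{no member of }X^-\text{ is present.} \tag{7}$$

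Members of $X^+$ like only $X^-$. So they have entry $-\eta$ for every other present defender.

*Step 3: $\Pr(M<1+3w)\to0$.* In a limit tie below $1+3w$, Lemma 2(b) excludes the members of $X^+$. It then excludes any second member of $X$. So at most one defender is present, and Lemma 3 applies to all four on any limit path with horizon $(1+3w)-$.

On such a path $\Phi\equiv0$, because $\Phi(1+3w)\le3w+2G(1)\to0$. All $\nu_j$ outside the four vanish by Step 2. By (4), $\nu_A=\nu_{A'}$. Therefore

$$S_A=\nu_B-\eta(\nu_C+\nu_A),\qquad S_B=\nu_C-2\eta\,\nu_A,\qquad S_C=2\nu_A-\eta\,\nu_B .$$

Take an interior point at which these functions are differentiable, and suppose $\dot\nu_A>0$ there. An active defender's slack is at its minimum $0$, and so has derivative $0$. We obtain in turn

$$\dot\nu_B=\eta(\dot\nu_C+\dot\nu_A)>0,\qquad \dot\nu_C=2\eta\,\dot\nu_A>0,\qquad 2\dot\nu_A=\eta\,\dot\nu_B .$$

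These imply $2=\eta^2(1+2\eta)$, which is false. So $\nu_A\equiv0$. Now $S_C\ge0$ gives $\nu_B\equiv0$, and $S_A\ge0$ gives $\nu_C\equiv0$. Together with Step 2, this proves the claim.

*Step 4: the tie at the cap.* By Step 3, there is a limit tie at $1+3w$ with $p_j=1$ for some $j$. By (7) and Lemma 2(c), every member $k$ of $X^+$ has $p_k=1$. Then $p_k$ is also largest. Applying (7) to $k$ shows that no member of $X$ is present, a contradiction. ∎

We fix this $w$ from now on. It is a single constant, independent of $x$, and so can be built into a reduction.

### 5.3 Existence of Equilibria

Let $\Gamma_x$ consist of the machine and the switch. It has $n$ defenders, and Lemma 1 turns it into a cascade game.

**Theorem 1.** *There is a computable family of cascade games $\Gamma_x$, $x\in\mathbb N$, with the same network, owners, values and nonnegative costs. The games differ only in the probabilities of the edges leaving one gateway, and they satisfy the following.*

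- *If $\mathcal U$ does not halt on $x$, then $\Gamma_x$ has a mixed equilibrium.*
- *If $\mathcal U$ halts on $x$, then $\varepsilon^*(\Gamma_x)>0$.*

*In particular, existence of a mixed equilibrium is undecidable.*

*Proof.* If $\mathcal U$ halts, Lemmas 4 and 5 together rule out any sequence of profiles with regrets tending to $0$. So suppose that it does not halt.

*The run as a path.* Number the edges traversed $k=0,1,2,\dots$, beginning with the start edge. Choose weights $\lambda^{(k)}\ge0$ on the rules of edge $k$, with $\lambda^{(0)}\neq0$, so that the output of each step is the input of the next.

The totals $\mu_k=\sum_j\lambda^{(k)}_j$ satisfy $0<\mu_{k+1}\le3\eta\mu_k$. Normalize so that $\sum_k\mu_k=1$, and put $\tau_k=\sum_{l\ge k}\mu_l$. Then $\tau_{k+1}\le3\eta\tau_k$ and $\mu_0\ge0.9$.

Define $\pi$ on $[0,1]$ by $\pi(0)=0$ and $\dot\pi=\lambda^{(k)}/\mu_k$ on $(\tau_{k+1},\tau_k)$. Then $\sum_j\pi_j(\tau)=\tau$. With $\pi$ in place of $\nu$, the sums defining $y(\tau_k)$ telescope, leaving the input of step $k$ at the tail of its edge. Between these points $y$ is linear. So $\pi$ satisfies $y\ge0$ and $(\ast)$.

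*The profile.* Let $\omega>0$ be small and $t_0=1-\omega$. On $[t_0,1]$, prescribe

$$G(t)=\frac{t-t_0}{\omega},\qquad \nu_j(t)=t_0\,\pi_j(G(t))\ \text{ for rules }j,\qquad \nu_c=\nu_{c'}=\frac12\int_{t_0}^tG .$$

These functions satisfy $\sum_jd\nu_j=t\,dG$. Each rule defender and each clock plays

$$F_j(t)=\exp\Big(-\int_t^1\frac{d\nu_j(s)}{s\,G(s)}\Big),\qquad t_0<t\le1,$$

and puts any remaining mass at level $0$. Defender $Z$ plays $t_0$, and everyone else plays $0$. Then $\prod_jF_j=G$ and $t\,G\,dF_j/F_j=d\nu_j$. So the profile has the prescribed $G$ and $\nu$.

Every step of the run contributes at least $t_0\log2$ to $\sum_j\int d\nu_j/(sG)$, and consecutive steps involve disjoint sets of defenders. Hence, after deleting any one defender, the highest remaining level still exceeds $t_0$ almost surely. It follows that each $L_i$ is continuous, and is nonincreasing on $[0,t_0]$.

*The slacks.* On $[t_0,1]$ we have $D=S_c=S_{c'}=0$. Guards and rule defenders have nonnegative slack, and an active rule defender has slack $0$. Defenders $A,A',B,C$ have slack $\Phi\ge0$. Above level $1$, all these slacks increase.

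For $Z$ and sufficiently small $\omega$,

$$S_Z\ge \frac{t_0(t-t_0)}{20\,\omega}-\gamma_Z(t-t_0)\ge0\quad\text{on }[t_0,1],$$

$$S_Z\ge0.9\,t_0-\gamma_Z(2w+\omega)>0\quad\text{on }[1,V_Z].$$

The last inequality uses $2w\gamma_Z\le0.22$.

*Best responses.* For $t>t_0$, let $\bar L_i(t)=\mathbb E[L_i(t_i)\mid t_i\le t]$. By (2),

$$L_i=\bar L_i+\frac{S_i}{F_i},\qquad d\bar L_i=\frac{S_i}{F_i^2}\,dF_i . \tag{8}$$

The second expression vanishes. So $\bar L_i$ is constant, and equals $i$'s expected loss. The first shows that no level above $t_0$ does better. By continuity and monotonicity, no level at or below $t_0$ does better either. ∎

The edge probabilities of $\Gamma_x$ are affine in $\rho=2^{-x}$. A semialgebraic set of values of $\rho$ is a finite union of intervals, so it contains $2^{-x}$ for a finite or cofinite set of $x$. Hence, even on this one network, no finite Boolean combination of polynomial inequalities characterizes existence. There is no analogue of the condition $v\ge kc$.

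### 5.4 Positive Costs

In $\Gamma_x$, only $Z$ pays to cover her gateway. Free protection is not the source of the difficulty.

**Theorem 2.** *There is a computable family of cascade games $\Gamma'_x$ on a fixed network, with all coverage costs positive, such that $\varepsilon^*(\Gamma'_x)=0$ if and only if $\mathcal U$ does not halt on $x$.*

*Proof.* Remove the clocks, so that $D=\Phi$, and add two defenders.

- The *floor* $f$ has cap $t_0=1-w/4$, slope $2$, and a zero row.
- The *auditor* $h$ has cap $1+w$. Her only nonzero entries are $r_{hf}=1$ and $r_{h,\rm st}=-1$.

Defender $Z$ has entry $\frac1{20}$ for both, and all other new entries are $0$. Give every defender other than $Z$ and $f$ the slope $\gamma=w/Q$.

*The halting case.* Suppose $\mathcal U$ halts, and take ε-equilibria with $\varepsilon\to0$. Setting the slopes of $A,A',B,C$ back to $0$ raises their regrets by at most $\gamma(1+3w)<w/2$. So Lemma 5 gives $\nu_{\rm st}(1+)\ge w$ eventually.

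The floor's loss is $M-2t_f$, so $\mathbb E(t_0-t_f)\le\varepsilon$. Hence $\Phi(t_0)\le\varepsilon$ and $\Phi(1)\le w/4+\varepsilon$. Applying (3) to the auditor at $1+$ gives $\nu_f(1+)\ge w/2$ eventually. So $G(t_0)\ge w/2$, and

$$\Phi(t)\ge\tfrac w2\,(t-t_0)^+ .$$

For small fixed $\delta>0$, we have $G(t_0-\delta)\le\varepsilon/\delta\to0$. Applying (3) to a rule defender $j$ at $t_0-\delta$ gives $\Phi_j(t_0-\delta)\to0$. Since $\delta$ is arbitrary, $\Phi_j(t)\le(t-t_0)^++o(1)$ uniformly in $t$.

On a limit path with horizon $1+$, we therefore have $\gamma\Phi_j\le2\Phi/Q$. The guards give $y_{d,m}+\Phi\ge0$. For a rule $j$ on $a\to b$,

$$S_j\ \ge\ \frac1Q\sum_{d\notin\{a,b\}}\sum_m\big(y_{d,m}+\Phi\big)+\frac4Q\,\Phi\ \ge\ 0 .$$

Step 2 of Lemma 4 is unchanged, so Lemma 3(ii) again yields $(\ast)$. Step 4 of that lemma gives $\nu_{\rm st}\equiv0$, a contradiction.

*The non-halting case.* Take $\pi$ from the proof of Theorem 1, and let $\omega>0$ be small. On $[t_0,t_0+\omega]$ put $\xi=(t-t_0)/\omega$. Rule defender $j$ plays

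$$F_j(t)=\exp\Big(-\int_\xi^1\frac{d\pi_j(\tau)}{1+\tau}\Big),$$

and puts her remaining mass, which is at least $\frac12$, at $t_0-\omega$. The floor plays her dominant strategy $t_0$. Everyone else plays $t_0-\omega$.

On $(t_0,t_0+\omega]$ we then have $G=(1+\xi)/2$ and

$$\nu_f=\tfrac12t_0,\qquad \nu_j=\tfrac12t_0\,\pi_j(\xi)+O(\omega),\qquad \Phi,\ \Phi_i=O(\omega).$$

So every defender other than $f$ has slack at least $-O(\omega)$ on this interval, and an active rule defender has slack $O(\omega)$. Above the interval, the slacks of those with slope $\gamma$ increase. For $Z$ we have there

$$S_Z\ge0.45\,t_0-\gamma_Z\cdot\tfrac94w-O(\omega)>0 .$$

Fix $i\ne f$. Since $F_i\ge\frac12$ above $t_0$, equation (8) shows that her expected loss is $L_i(t_0-\omega)+O(\omega)$. It also shows that no level above $t_0$ improves on this by more than $O(\omega)$. Below $t_0$ only her cost varies, so she can gain at most $O(\omega)$ there. Finally, $L_i(t_0)$ is the average of $L_i(t_0-)$ and $L_i(t_0+)$. The profile is thus an $O(\omega)$-equilibrium. Let $\omega\to0$. ∎

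### 5.5 The Price of Stability

Even when an equilibrium is known to exist, we cannot determine how much decentralization costs.

**Theorem 3.** *No algorithm approximates the price of stability of mixed equilibria within any constant factor. This holds for cascade games with nonnegative costs and a fixed number of defenders that are promised to have an equilibrium and a positive optimal social cost.*

*Proof.* Fix an integer $\Lambda\ge2$. Delete $A,A',B,C$ from $\Gamma_x$, and set $V_Z=1+w+\Lambda$ and $\gamma_Z=1+\frac1{10\Lambda}$. In Lemma 1, choose $\sigma$ so that $\sigma\gamma_ZV_Z\le1$. Full protection is socially optimal, at the cost $\sigma\gamma_ZV_Z>0$, which does not depend on $x$. The profile in which $Z$ plays $V_Z$ and all others play $0$ is always an equilibrium.

If $\mathcal U$ halts, Lemma 4 gives $\nu_{\rm st}=0$ in every equilibrium. Since $\Phi_Z(V_Z)\ge\Lambda\, G(1+w)$, condition (3) gives

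$$0\le S_Z(V_Z-)\le\Big(\frac{1+w}{20\Lambda}-\frac1{10\Lambda}\Big)\Phi_Z(V_Z).$$

So $t_Z=V_Z$ almost surely, and social cost exceeds $\Lambda$.

If $\mathcal U$ does not halt, use the profile from Theorem 1. Only the slack of $Z$ above level $1$ needs a new check. There, for small $\omega$,

$$S_Z(t)\ge0.9\,t_0-\frac{t-1}{10\Lambda}-\gamma_Z\,\omega>0 .$$

This equilibrium has social cost at most $2$. The price of stability therefore differs between the two cases by a factor of at least $\Lambda/2$, and $\Lambda$ is arbitrary. ∎

### 5.6 Approximating the Least Regret

The least regret, unlike the price of stability, can be approximated. The next result applies to the whole interdependent model of Lou et al. (2015), with any finite set of configurations and any rational payoffs. It uses the sampling idea of Lipton, Markakis, and Mehta (2003).

**Theorem 4.** *Given a game $\Gamma$ and a rational $\delta>0$, one can compute $\varepsilon^*(\Gamma)$ within $\delta$. Consequently, deciding whether $\varepsilon^*(\Gamma)=0$ is $\Pi^0_1$-complete.*

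*Proof.* Let there be $n$ defenders, and rescale their losses $\ell_k$ into $[0,1]$. Put $\delta'=\delta/(4n)$. For each $i$, consider the sets of coverage vectors $\{q_i:\ell_k(q_i,q_{-i})>\theta\}$, as $k$, $q_{-i}$ and $\theta$ vary.

One Boolean combination of polynomial inequalities defines all these sets. So their VC dimension has a computable bound (Goldberg & Jerrum, 1995). By the theorem of Vapnik and Chervonenkis (1971), there is a computable $N$ with the following property. Every distribution of $q_i$ agrees within $\delta'$, on all these sets, with the uniform distribution on some list of $N$ points.

Replace the strategies of a profile by such lists, one defender at a time. Integrating over $\theta$ and $q_{-i}$ shows that each replacement changes every expected loss by at most $\delta'$, including the loss from any deviation. So regrets change by at most $2n\delta'=\delta/2$ in total.

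The infimum of the largest regret over profiles of $N$-point lists thus lies in $[\varepsilon^*,\varepsilon^*+\delta/2]$. It is first-order definable over the reals, so it can be computed to any precision (Tarski, 1951).

It follows that the condition $\varepsilon^*>0$ is semidecidable. Hardness follows from Theorem 2. ∎

## 6. Conclusion

We have shown that interdependent multidefender security games, although played in one round, can express arbitrary computation. With mixed strategies and uniform tie-breaking, equilibrium existence is undecidable and the price of stability is inapproximable. Existence of arbitrarily good approximate equilibria is undecidable even with positive costs. What remains computable is the least regret, to a prescribed precision. This supports the use of regret minimization by Lou et al. (2015), and shows that it cannot be completed to an exact method for mixed strategies.

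Our networks are directed and have specially chosen parameters, including gateways of equal value to the attacker. The number of defenders is fixed but large. We do not know whether undecidability persists for undirected networks, for a handful of defenders, or for exact equilibria when every cost is positive.

## Appendix

**Proof of Lemma 2.** Fix a profile and a level $t>0$ with $G(t)>0$. Conditional on all the other levels being at most $t$, let $K$ be the set of defenders other than $i$ at level $t$. Each $k\ne i$ belongs to $K$ independently with probability $p_k$. Put

$$\alpha_{ik}=\mathbb E\Big[\frac{\mathbf 1\{k\in K\}}{|K|(|K|+1)}\Big],\qquad \beta_{ik}=\mathbb E\Big[\frac{\mathbf 1\{k\in K\}}{|K|+1}\Big],$$

where the integrands are $0$ if $k\notin K$. Both weights lie in $[p_k/n^2,p_k]$ and are continuous in $p$.

Just below $t$, defender $i$ leaves the attack to a uniform member of $K$, if $K$ is nonempty. At $t$ she joins that lottery. Just above $t$ she is attacked herself. Hence

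$$\begin{aligned}F_i(t)\big(L_i(t-)-L_i(t)\big)&=-tG(t)\sum_kr_{ik}\alpha_{ik},\\ F_i(t)\big(L_i(t+)-L_i(t)\big)&=tG(t)\sum_kr_{ik}\beta_{ik}.\end{aligned} \tag{9}$$

Her atom at $t$ has mass $p_iF_i(t)$. Moving it just below or just above $t$ changes her loss by $p_i$ times the corresponding line of (9). No deviation lowers her loss by more than her regret. Passing to the limit gives (a) and (b).

For (c), move all her mass below $t$ to $t$. By (2) and (9), her loss changes by

$$S_i(t-)+(1-p_i)\,tG(t)\sum_kr_{ik}\alpha_{ik}.$$

By (1), $S_i(t-)\le3t\Pr(M<t)\to0$. Passing to the limit gives (c). ∎

**Proof of Lemma 3.** Part (i) follows from (3), since $S_i$ is affine along the segments that fill jumps.

For (ii), fix a profile in which $i$ has regret ε. Put $R(t)=L_i(t)-\inf L_i\ge0$, so that $\int R\,dF_i=\varepsilon$. Let $\Delta_k(t)$ be the jump of $\nu_k$ at $t$. It lies between $tG(t)p_k/n$ and $tG(t)p_k$.

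For $0<t\le V_i$, equations (2) and (9) give

$$S_i(t-)\le F_i(t)\big(L_i(t-)-\inf L_i\big)\le R(t)+n\sum_k|r_{ik}|\,\Delta_k(t).$$

If $G(t)=0$, the same bound holds, because the left sides of (9) vanish. Along the segment at $t$, the slack grows by at most $\sum_k|r_{ik}|\Delta_k(t)$. Since $d\nu_i\le V_i\,dF_i$, integrating along the path up to the horizon gives

$$\int S_i\,d\nu_i\le V_i\,\varepsilon+(n+1)\sum_k|r_{ik}|\sum_t\Delta_i(t)\Delta_k(t).$$

If $r_{ik}\ne0$, then $\sup_t\min\{\Delta_i(t),\Delta_k(t)\}\to0$ along the sequence. Otherwise there would be a limit tie within the horizon with $p_ip_k>0$.

We also have $\Delta_i\Delta_k\le\min\{\Delta_i,\Delta_k\}(\Delta_i+\Delta_k)$, and the total size of all jumps is bounded. So the right side above tends to $0$.

The integral converges to its value on the limit path, since integrands and integrators converge uniformly and are uniformly Lipschitz. Thus $\int S_i\,d\nu_i\le0$ on the limit path. As $S_i$ is continuous and nonnegative, it vanishes on the support of $d\nu_i$. ∎
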